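# Sharp Threshold for Community Detection from Noise Eigenvectors of Transformed Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what the leading eigenvectors of a transformed stochastic block model reveal when the signal is too weak to create an outlier. Suppose the transformed weights have variances proportional to $1+\rho$ within two equal communities and $1-\rho$ across them. We find a second phase transition, in the *number* of eigenvectors kept, at
$$d_*=\frac{\sqrt{2n}}{|c_\rho-1|},\qquad c_\rho=\frac{1+\rho}{(1-\rho)^3}.$$
Above $d_*$, the element-wise square of the spectral projector has an outlier aligned with the communities, and we compute the alignment. This holds for general nonlinearities and weight distributions. For Gaussian weights and $\rho>0$, we prove that below $d_*$ no estimator based on these eigenvectors and all the eigenvalues beats random guessing. For $\rho$ near $-1$, exhaustive search succeeds well below $d_*$.

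## 1 Introduction

Spectral clustering replaces a large matrix by some of its leading eigenvectors. For spiked random matrices, the BBP transition [BBP05] decides whether the top eigenvector is useful. Moniri and Hassani [MH24] located this transition in the *transformed stochastic block model*. There, $n$ nodes carry labels $u_i=\pm1$, the weights $A_{ij}$ are independent with a law depending on $u_iu_j$, and a function $f$ is applied to every weight. For two communities of equal size, the observation is
$$Y=\frac{f(A)}{\sqrt n}=H+\kappa_c\frac{\mathbf 1\mathbf 1^\top}{n}+\kappa_s\frac{uu^\top}{n},\tag{1}$$
where $H$ is centered. Its entries have variance $\sigma^2/n$ within communities and $\bar\sigma^2/n$ across them. We scale $f$ so that $\sigma^2=1+\rho$ and $\bar\sigma^2=1-\rho$.

The transition in [MH24] does not depend on $\rho$. The bulk is a semicircle, and an informative eigenvalue leaves its right edge when $\kappa_s>1$. Below this threshold, the leading eigenvectors are regarded as noise.

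We ask whether these noise eigenvectors jointly contain the communities, and exactly how many of them are needed. With the whole matrix, one could detect $\rho\ne0$ by squaring its entries. Our question is how much survives in a spectral embedding or a low-rank approximation.

### 1.1 Motivating Examples

**Subcritical signals.** In [MH24], the mean weights must differ by order $n^{-1/(2J_s)}$ for an informative outlier to appear, where $J_s$ is their signal index. If $\rho\neq0$, our results show that $O(\sqrt n)$ leading eigenvectors suffice, however small this difference is.

**Equal means.** Let $f$ be linear, and let the weights be centered Gaussians whose variance is twice as large within communities as across them. Then $c_\rho=9/2$. The top $0.40\sqrt n$ eigenvectors are useless for estimating $u$, while the top $0.41\sqrt n$ give positive correlation. With $\sqrt n$ eigenvectors, the squared correlation of our estimator tends to $41/77$.

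### 1.2 Contributions

- In Section 3, we show that the element-wise square of the projector onto the leading eigenvectors is equivalent to a spiked covariance matrix with spike $c_\rho$.
- In Section 4.1, we derive the resulting transition at $d_*$ and prove that it is universal. It depends on $f$ and the weight distributions only through $\rho$.
- In Section 4.2, we prove that $d_*$ is the information-theoretic threshold for Gaussian weights with $\rho>0$, and that it is not when $\rho$ is near $-1$.

### 1.3 Prior Works on Eigenvectors of Inhomogeneous Random Matrices

Gallagher et al. [GJB+19, Section 3.2] consider a Gaussian block model with equal means. They observe that the communities can have different spreads in the one-dimensional embedding, without being consistently separable. Optimal spectral methods for block-structured noise [MKK24] take the variance profile as known and look for a spike in the mean.

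For generalized Wigner matrices, finitely many eigenvector projections are asymptotically Gaussian, whatever the variance profile [BY17]. Benigni and Lopatto [BL26] allow a growing number of projections. Our results identify a point at which the profile becomes recoverable from the eigenvectors. Individual overlaps $v_a^\top\mathrm{diag}(u)v_b$ are controlled by eigenstate thermalization [CES21, ADXY24, ER24]. Two-resolvent formulas like (3) below appear in that literature and in [BBP18]. We also need the joint entropy of order $n$ such overlaps, to precision $o(n)$.

Kernel methods that separate classes by their covariances are studied in [CB16]. For quadratic kernels with sample size proportional to the squared dimension, see [KNH24] for the spectral edges and [CWKM26] for spikes. Those works have independent samples, whereas our samples are the rows of an eigenvector matrix.

We borrow three proof ideas: column-by-column entropy estimates [BG18], the conditional second moment method for spiked Wishart models [PWBM18], and the gain from unmatched indices in Green function comparison [SX22].

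### 1.4 Notations

We write $\circ$ for the Hadamard product, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|_F=\|\cdot\|_2$, and $\langle X\rangle=n^{-1}\mathrm{Tr}X$. Vector norms are $|\cdot|$. The relation $X\prec a$ means that $\mathbb P(|X|>n^\epsilon a)\le n^{-C}$ for all $\epsilon,C>0$ and large $n$. We set
$$U=\mathrm{diag}(u),\quad \hat u=\frac u{\sqrt n},\quad Z=\frac{[\mathbf 1,u]}{\sqrt n},\quad K=\mathrm{diag}(\kappa_c,\kappa_s),\quad \Pi=I-\frac{\mathbf 1\mathbf 1^\top}n,\quad \Pi_2=I-ZZ^\top .$$
Thus $Y=H+ZKZ^\top$. The number $d$ of eigenvectors satisfies $2n/d^2\to y\in(0,\infty)$, and $D=d^2/2$. We abbreviate $c=c_\rho$ and $\theta=c-1$. Then $\lim d/d_*>1$ is equivalent to $\theta^2>y$.

## 2 Review of Spiked Covariance Models

Let $\mu_y$ be the Marchenko–Pastur law with mean one and edges $e_\pm=(1\pm\sqrt y)^2$. The function
$$\omega(z)=1+y\int\frac{x}{z-x}\,d\mu_y(x)$$
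satisfies $z=\omega+y\omega/(\omega-1)$ and $y\int(z-x)^{-1}d\mu_y=1-1/\omega$. It maps $(e_+,\infty)$ decreasingly onto $(1,1+\sqrt y)$. If $y<1$, it also maps $(-\infty,e_-)$ decreasingly onto $(1-\sqrt y,1)$.

A sample covariance matrix with one population eigenvalue $c=1+\theta$ has an outlier at the root of $z=c\,\omega(z)$ [BBP05, Pau07]. By the identities above, a root exists in these intervals exactly when $\theta^2>y$. The root and the squared alignment of its eigenvector are then
$$z_*=(1+\theta)\Big(1+\frac y\theta\Big),\qquad \frac1{1-c\,\omega'(z_*)}=\frac{1-y/\theta^2}{1+y/\theta}.\tag{2}$$

## 3 Signal-Plus-Noise Decomposition of the Squared Projector

We work under the following conditions.

**Condition 3.1.** The vector $u$ is uniform among sign vectors with $\sum_iu_i=0$. Given $u$, the matrix $Y$ has the form (1), and:

- $H$ is symmetric with independent centered entries on and above the diagonal. Each moment of $\sqrt nH_{ij}$ is uniformly bounded.
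- $n\mathbb EH_{ij}^2=1+\rho u_iu_j$ for $i\ne j$. The numbers $n\mathbb EH_{ii}^2$ share a common value in $[1+\rho,2(1+\rho)]$.
- The parameters may depend on $n$. The parameter $\rho$ has a limit in $(-1,1)$, also denoted $\rho$. The parameters $\kappa_c,\kappa_s$ stay away from $1$ and may diverge.

No smoothness of $f$ is required.

**Condition 3.2 (Gaussian Weights).** In addition, $H$ is Gaussian with $n\mathbb EH_{ii}^2=2(1+\rho)$, and $\kappa_c,\kappa_s<1$ are constants.

With high probability, $Y$ has one outlier to the right of the bulk for each of $\kappa_c,\kappa_s$ that exceeds $1$. We discard these outliers. Let $V_k\in\mathbb R^{n\times k}$ hold the next $k$ eigenvectors, with independent uniform signs, and define
$$P_k=V_kV_k^\top,\qquad M_k=V_k^\top UV_k,\qquad Q=\frac{n^2}{d^2}\,\Pi\,(P_d\circ P_d)\,\Pi .$$
The matrix $M_k$ is the difference between the Gram matrices of the two embedded communities. For a uniformly random frame, its off-diagonal entries would have variance about $1/n$. The next proposition shows that this variance is multiplied by $c_\rho$.

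**Proposition 3.3.** *Assume Condition 3.2 and let $L=\lceil n^{0.55}\rceil$. For $k\in\{d,L\}$,*
$$\frac n{k^2}\|M_k\|_F^2\overset{\mathrm P}{\to}c_\rho=\sum_{j\ge0}(j+1)^2\rho^j,\qquad \mathrm{Tr}M_k\prec1 .$$
*Moreover, $\mathrm{Tr}M_L^4=O_{\mathbb P}(L^3/n^2)$, and both eigenvalues of $Z^\top P_LZ$ are $\Theta_{\mathbb P}(L/n)$.*

The proof is in Section A.1. In particular, $\|M_d\|\le\|M_L\|=o_{\mathbb P}(1)$, and no linear combination of the $d$ eigenvectors is correlated with $u$. The signal appears only at second order.

**Theorem 3.4.** *Assume Condition 3.2 with $K=0$. There are i.i.d. vectors $x_i\sim\mathsf N(0,I_d)$, independent of $M_d$, such that*
$$\|Q-\Xi\Xi^\top\|=o_{\mathbb P}(1),\qquad \Xi=\frac1d\,\Pi_2\mathcal X+\sqrt{c_\rho}\;\hat u\,\mathfrak m^\top .$$
*Here $\mathcal X$ has rows $x_ix_i^\top-I$, $\mathfrak m=M_d/\|M_d\|_F$, and symmetric matrices are viewed as vectors with the Frobenius inner product.*

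The proof is in Section A.2.

## 4 Applications

### 4.1 Spectral Recovery in Transformed Stochastic Block Models

The decomposition suggests estimating $u$ by an extreme eigenvector of $Q$. This works without the Gaussian assumption.

**Theorem 4.1.** *Assume Condition 3.1. If $\rho>0$, let $(\lambda,\psi)$ be the top eigenpair of $Q$. If $\rho<0$, assume $y<1$ and let $(\lambda,\psi)$ be the bottom eigenpair of $Q$ on $\mathbf 1^\perp$. Take $|\psi|=1$.*

*(a) If $\theta^2<y$, then $\lambda\overset{\mathrm P}{\to}e_{\mathrm{sign}(\rho)}$ and $\langle\psi,\hat u\rangle^2\overset{\mathrm P}{\to}0$.*

*(b) If $\theta^2>y$, then*
$$\lambda\overset{\mathrm P}{\to}(1+\theta)\Big(1+\frac y\theta\Big),\qquad\langle\psi,\hat u\rangle^2\overset{\mathrm P}{\to}\frac{1-y/\theta^2}{1+y/\theta}.$$

The proof is in Section A.3. When $\rho<0$, the assumption $y<1$ is automatic in part (b).

### 4.2 Information-Theoretic Threshold

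We now allow any estimator, with unlimited computation and knowledge of the parameters.

**Theorem 4.2.** *Assume Condition 3.2. Let $\psi$ be any unit vector computed from $V_d$ and all $n$ eigenvalues of $Y$.*

*(a) If $\rho\ge0$ and $\theta^2<y$, then $\langle\psi,\hat u\rangle^2\overset{\mathrm P}{\to}0$.*

*(b) For every $\rho$, we have $\langle\psi,\hat u\rangle^2\le(c_\rho-1-\log c_\rho)/y+o_{\mathbb P}(1)$.*

The proof is in Section A.4. For Gaussian weights with $\rho>0$, Theorems 4.1 and 4.2 show that $d_*$ is the exact threshold for weak recovery, and that it is attained in polynomial time. A mean spike $\kappa_s<1$ does not lower it.

Some restriction on $\rho$ is necessary in part (a).

**Proposition 4.3.** *There is an absolute constant $C$ with the following property. Assume Condition 3.2 with $K=0$ and $Cc_\rho<e^{-2y}$. Let $u'$ minimize $\|V_d^\top\mathrm{diag}(u')V_d\|_F$ over balanced sign vectors. Then $|\langle u',u\rangle|\ge n/2$ with probability tending to one.*

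The proof is in Section A.5. As $\rho\to-1$, this search needs only $O\big(\sqrt{n/\log(1/c_\rho)}\big)$ eigenvectors, while $d_*/\sqrt{2n}\to1$.

## 5 Conclusion

The variance contrast of a balanced transformed stochastic block model affects neither its limiting spectrum nor its BBP threshold. We showed that it governs a second transition, in the embedding dimension, and we computed the location of that transition. The spectral result is universal. The matching lower bound is proved only for Gaussian weights with $\rho\ge0$. The exact information-theoretic constant for $\rho<0$, and lower bounds for non-Gaussian weights, remain open.

## A Proofs

Appendix B states the published results we use. It also defines the resolvent $G$, the cutoffs $g$ at scale $\eta$, and their measures $\nu$. We condition on $u$ unless stated otherwise.

### A.1 Proof of Proposition 3.3

Take $\eta=n^{-1/3}$ if $k=d$ and $\eta=n^{-0.3}$ if $k=L$, so that $k\asymp n\eta^{3/2}$. Write $G_i=G(z_i)$ and $m_i=m(z_i)$, for points at scale $\eta$. The Ward identity gives $\langle|G_i|^2\rangle\prec\eta^{-1/2}$. The resolvent identity, Theorem B.1 and Cauchy's estimate give $\langle G_iUG_j\rangle\prec(n\eta^2)^{-1}$.

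For $r\in\{2,4\}$, put $A_j=G_1U\cdots UG_j$ and $B_j=G_jU\cdots G_rU$. Gaussian integration by parts in $\mathbb E\langle HB_1\rangle$ yields
$$\mathbb E\langle UB_2\rangle+z_1\mathbb E\langle B_1\rangle=-\sum_{j=1}^r\mathbb E\Big[\langle A_j\rangle\langle B_j\rangle+\rho\langle A_jU\rangle\langle UB_j\rangle+\tfrac1n\big\langle(A_j^\top+\rho UA_j^\top U)B_j\big\rangle\Big].$$

**Two resolvents.** Let $F_{ij}=\langle G_iUG_jU\rangle$. For $r=2$, the terms with prefactor $1/n$ are $\prec n^{-1}\eta^{-3/2}\asymp1/k$. The same bound holds for the terms containing $\langle G_iU\rangle$ and for $(\langle G_i\rangle-m_i)F_{12}$. Hence $m_2+(z_1+m_1+\rho m_2)\mathbb EF_{12}\prec1/k$. Since $z_1+m_1=-1/m_1$,
$$\mathbb EF_{12}-\bar F_{12}\prec\frac1k,\qquad \bar F_{12}=\frac{m_1m_2}{1-\rho m_1m_2}.\tag{3}$$
Taking imaginary parts in both variables gives $\mathbb E\langle|G_1UG_2|^2\rangle\prec(\eta+1/k)/\eta^2\prec1/\eta$. The Gaussian Poincaré inequality then gives $\mathrm{Var}F_{12}\prec n^{-2}\eta^{-3}\asymp k^{-2}$. So $\|F_{12}-\bar F_{12}\|_{L^2}\prec1/k$.

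Integrate against $\nu\otimes\nu$. Since $m(2\cos\vartheta+i0)=-e^{-i\vartheta}$, we get, with $x=2\cos\vartheta$,
$$\langle g(H)Ug(H)U\rangle=\sum_{j\ge0}\rho^j\Big(\int g(x)\frac{\sin(j+1)\vartheta}{\sin\vartheta}\,d\mu_{\rm sc}(x)\Big)^2+o_{\mathbb P}(\eta^3).$$
Here we used $k\eta\gtrsim n^{1/6}$. By dominated convergence, the sum equals $(c+o(1))(\int g\,d\mu_{\rm sc})^2$.

**Four resolvents.** Now let $\eta=n^{-0.3}$, $r=4$, and $z_i\in\{2\pm i\eta\}$. The error terms have the following expected sizes.

- Each term with prefactor $1/n$ contains two disjoint factors $G_iUG_j$ and one more resolvent. It contributes $\prec(n\eta^2)^{-1}$.
- A chain of four resolvents times $\langle G_iU\rangle$ or $\langle G_i\rangle-m_i$ contributes $\prec(n\eta^2)^{-1}$.
- A chain of three resolvents times $\langle G_iUG_j\rangle$ contributes $\prec(n\eta^2)^{-1}\eta^{-3/4}$.

All of these are $o(\sqrt\eta)$. With $F_{ijl}=\langle G_iUG_jUG_l\rangle$, what remains is
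$$-(z_1+m_1+\rho m_4)\mathbb E\langle B_1\rangle=\mathbb E\big[(1+\rho F_{12})F_{234}+F_{123}F_{34}\big]+o(\sqrt\eta).$$
The quantity $F_{ijl}$ is the divided difference of $F_{\cdot j}$ at $z_i,z_l$. Replacing $F$ by $\bar F$ therefore costs $\prec(L\eta)^{-1}=n^{-1/4}$. With cyclic indices, we obtain
$$\mathbb E\langle B_1\rangle=\frac{m_1m_2m_3m_4}{\prod_i(1-\rho m_im_{i+1})}\Big(\frac1{1-m_2m_4}+\frac{m_1m_3}{1-m_1m_3}\Big)+o(\sqrt\eta).$$
Each singular factor is $O(\eta^{-1/2})$. Taking imaginary parts in the other two variables gains a factor $O(\eta)$. Thus $\mathbb E\langle(\mathrm{Im}G\,U)^4\rangle=O(\sqrt\eta)$ at $z=2+i\eta$. Since $g(H)^2\le C\eta\,\mathrm{Im}G$,
$$\mathbb E\|g(H)Ug(H)\|_4^4\le Cn\eta^{9/2}\asymp L^3/n^2.$$

**Passing to $Y$.** By (13) and the Ward identity, $\|g(Y)-g(H)\|_F\prec\sqrt\eta$. This is negligible compared with both $k/\sqrt n$ and $(L^3/n^2)^{1/4}$. Note that $\|gUg\|_F^2=\mathrm{Tr}\,g^2Ug^2U$. The sandwich (14), with $\delta\to0$, now proves the claims about $\|M_k\|_F$ and $\mathrm{Tr}M_L^4$.

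Formula (13) also shows that $Z^\top g(Y)Z$ is diagonal up to $o_{\mathbb P}(\eta^{3/2})$, with entries $\int g\,|1+\kappa m|^{-2}d\mu_{\rm sc}\asymp\eta^{3/2}$. This proves the claim about $Z^\top P_LZ$. The trace bound is (15). ∎

### A.2 Proof of Theorem 3.4

We first extend Theorem B.2 to the full quadratic feature matrix.

**Lemma A.1.** *The conclusions of Theorem B.2 hold for $d^{-2}\mathcal X\mathcal X^\top$.*

*Proof.* The diagonal features add a positive semidefinite matrix of rank at most $d$. So only the upper bound on the top eigenvalue needs proof.

For $O\in SO(d)$, let $\mathcal P_O$ project onto the symmetric matrices with zero diagonal in the basis $O$. Let $\mathcal P$ project onto the traceless ones. By Schur's lemma, $\mathbb E_O(\mathcal P-\mathcal P_O)=O(1/d)\mathcal P$.

By Theorem B.2 and Fubini's theorem, with high probability the set $\Omega$ of rotations with $\|\mathcal X\mathcal P_O\|^2\le(e_++o(1))d^2$ has measure $1-o(1)$. Then $\mathbb E_O[1_\Omega\mathcal P_O]\ge(1-o(1))\mathcal P$, so $\|\mathcal X\mathcal P\|^2\le(e_++o(1))d^2$.

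The remaining column is $\zeta_i=(|x_i|^2-d)/\sqrt d$. Normalizing every $x_i$ to length $\sqrt d$ changes $d^{-2}\mathcal X\mathcal P\mathcal X^\top$ by $o_{\mathbb P}(1)$, and produces a matrix $W_0$ independent of $\zeta$. For $z>e_+$, we have $d^{-2}\zeta^\top(z-W_0)^{-1}\zeta\to1-1/\omega(z)<1$. Hence this column creates no outlier. ∎

The law of $H$ is invariant under separate rotations of the two communities. The two row blocks of $V_d$ can therefore be written as
$$V_\pm=O_\pm\Big(\frac{I\pm M_d}2\Big)^{1/2},\qquad O_\pm=X_\pm(X_\pm^\top X_\pm)^{-1/2},\tag{4}$$
where $X_\pm$ are independent standard Gaussian matrices, independent of $M_d$. Since $\|M_d\|=o_{\mathbb P}(1)$, row $i$ of $V_d$ is $v_i=n^{-1/2}(I+E_{u_i})x_i$ with $\|E_\pm\|=o_{\mathbb P}(1)$.

Let $\mathcal V$ have rows $v_iv_i^\top$, so that $P_d\circ P_d=\mathcal V\mathcal V^\top$. The projection $\Pi_2$ centers each community separately. Hence Lemma A.1 gives $\|n\Pi_2\mathcal V-\Pi_2\mathcal X\|=o_{\mathbb P}(d)$. Also, $\hat u^\top\mathcal V=M_d/\sqrt n$. Since $\Pi=\Pi_2+\hat u\hat u^\top$, Proposition 3.3 finishes the proof. ∎

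### A.3 Proof of Theorem 4.1

Let $\lambda(t)$ be the relevant extreme eigenvalue of $Q+t\hat u\hat u^\top$ on $\mathbf 1^\perp$. We prove the following claim for small fixed $t$:

> $\lambda(t)$ converges in probability to the root of $z=t+c\,\omega(z)$ on the relevant side of the bulk, or to the edge if there is no root.

This suffices. The function $\lambda(t)$ is convex or concave, and has a supporting line of slope $\langle\psi,\hat u\rangle^2$ at $0$. Its limit is differentiable at $0$, with derivative $0$ in case (a) and the value in (2) in case (b).

**Step 1: Gaussian weights with $K=0$.** Let $N=\Pi_2\mathcal X/d$, viewed as a map into the range of $\Pi_2$. By the Schur complement formula, the eigenvalues of $\Xi\Xi^\top+t\hat u\hat u^\top$ on $\mathbf 1^\perp$ outside the spectrum of $NN^\top$ solve
$$z=t+c+c\,\mathfrak m^\top\mathcal A(z)\mathfrak m,\qquad\mathcal A(z)=N^\top(z-NN^\top)^{-1}N.$$
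Since the $x_i$ are rotation invariant, we may replace $\mathfrak m$ by $O\mathfrak mO^\top$ with $O$ uniform on $SO(d)$. By Proposition 3.3, $\mathfrak m$ is within $o_{\mathbb P}(1)$ of a traceless matrix.

Schur's lemma shows that the quadratic form has mean $\mathrm{Tr}\mathcal A(z)/D+o(1)$ over $O$. The Poincaré inequality on $SO(d)$ bounds its variance by $O(1/d)$. By Lemma A.1, it converges to $\omega(z)-1$. Monotonicity in $z$ and interlacing prove the claim in this case.

**Step 2: removing the mean.** From now on, $\eta=n^{-1/3}$. For a cutoff $g$, define $Q_g(H)$ like $Q$, with $P=g(H)$ in place of $P_d$. At this scale,
$$G_{ii}+1\prec n^{-1/6},\qquad G_{ij}\prec n^{-5/12}\ \ (i\ne j),\qquad (GZ)_{ia}\prec n^{-5/12}.$$
Since $\int d\nu=0$, this gives $P_{ii}\prec n^{-1/2}$ and $P_{ij}\prec n^{-3/4}$.

Call a matrix *flat* if it is a bounded sum of terms $\int a(z)\,v(z)w(z)^\top d\nu$, where $a\prec1$ and all entries of $v,w$ are $\prec n^{-5/12}$. A flat matrix $E$ satisfies
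$$\|E\|\prec n^{-1/6},\qquad\|E\circ X\|\prec n^{-7/6}\|X\|\quad\text{for all }X.\tag{5}$$
By (13), $g(Y)-g(H)$ is flat. Therefore $\|Q_g(Y)-Q_g(H)\|\prec n^{-1/6}$.

**Step 3: derivative bounds.** Fix a deterministic symmetric $B$ of bounded norm and $\phi\in C_c^\infty(0,\infty)$. Put
$$X=Q_g(H)+B,\qquad p=\lceil\log^2n\rceil,\qquad\Phi(H)=\phi(\|X\|_{2p}).$$
Note that $\|X\|_{2p}=(1+o(1))\|X\|$. Let $\partial_{ab}$ be the derivative in the entry $H_{ab}=H_{ba}$. We show that every mixed derivative $\partial$ of fixed order, and every $1\le k\le4$, satisfy
$$\partial\Phi\prec1,\qquad\frac1{n^2}\sum_{a\ne b}|\partial_{ab}^k\Phi|+\frac1n\sum_a|\partial_{aa}^k\Phi|\prec n^{-1/12}.\tag{6}$$

Let $S$ be the set of indices occurring in $\partial$. Expand $\partial G$ into products of resolvent entries, and replace each entry with both indices in $S$ by the corresponding entry of $-I$. After integration against $\nu$, we find:

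- $(\partial P)_{ij}\prec n^{-1/2}$ for $i,j\in S$.
- For $i\in S$ and $j\notin S$, $(\partial P)_{ij}-\sum_{a\in S}\alpha_{ia}P_{aj}\prec n^{-11/12}$, for some constants $\alpha_{ia}$.
- The $S^c\times S^c$ block of $\partial P$ is flat.

Let $w_{ab}=n(Pe_a)\circ(Pe_b)$, so that $|w_{ab}|\prec1$. By the Leibniz rule and (5), $n\,\partial(P\circ P)$ is a combination of the matrices $e_ie_j^\top$, $e_iw_{ab}^\top$ and $w_{ab}e_i^\top$ with indices in $S$. The coefficients are $\prec1$, and the remainder has norm $\prec n^{-1/6}$. In particular, $\|\partial X\|\prec1$.

The entries of $(P\circ P)\mathbf 1=\mathrm{diag}(P^2)$ agree with one another up to $\prec n^{-3/4}$. So $\Pi w_{aa}$ is a bounded multiple of $Q_ge_a$, up to an error of norm $\prec n^{-1/4}$. Up to the same remainder as before, $\partial_{ab}^kX$ is therefore a combination of matrices $ww'^\top$ with
$$w,w'\in\{\Pi e_a,\ \Pi e_b,\ Q_ge_a,\ Q_ge_b,\ 1_{a\ne b}\Pi w_{ab}\}.$$
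We may assume $\|X\|_{2p}\in\mathrm{supp}\,\phi$, so that $\|Q_g\|=O(1)$. Also, $\sum_{a,b}w_{ab}w_{ab}^\top=n^2(P^2\circ P^2)$ has norm $\prec n^{3/2}$. For each of the five choices of $w$, the average of $ww^\top$ over $a\neq b$, or over $a=b$, thus has norm $\prec n^{-1/2}$.

Put $\mathcal T=\mathrm{Tr}X^{2p}$ and $\hat X=X/\|X\|_{2p}$. A derivative of $\Phi$ is a polynomial in the ratios $\partial\mathcal T/\mathcal T$, with bounded coefficients and no constant term. Each ratio is a sum of $p^{O(1)}$ bounded multiples of traces
$$\mathrm{Tr}\prod_{s=1}^l(\partial^{(s)}X)\hat X^{j_s},\qquad\sum_sj_s=2p-l.$$
Hölder's inequality, with $\|\hat X^j\|_{2p/j}=1$, gives the first bound in (6).

If $l\le4$, some exponent $j$ is at least $p/3$. For the corresponding factor,
$$\|(\partial_{ab}^kX)\hat X^j\|_{2p/j}\prec n^{-1/6}+\sum_w|\hat X^jw|\prec n^{-1/6}+\sum_w(w^\top\hat X^{2p}w)^{1/6}.$$
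Since $\mathrm{Tr}\hat X^{2p}=1$, averaging and Jensen's inequality give the second bound in (6).

All derivatives of $\Phi$ are deterministically bounded by powers of $n$, so (6) also holds in expectation. By the resolvent identity, its first bound is uniform when one entry of $H$ is replaced by any number of size at most $n^{-0.45}$. This controls the Taylor remainders below.

**Step 4: comparison.** The function $\Phi$ is unchanged when row $a$ and column $a$ of $H$ change sign. For $a\ne b$, the function $\partial_{ab}^3\Phi$ is therefore odd under this operation. Perform the operation one entry at a time. Each flip preserves the first two moments of that entry, so Taylor expansion gives
$$\mathbb E\,\partial_{ab}^3\Phi\prec n^{-3/2}\sum_{i\ne a}\big|\mathbb E\,\partial_{ai}^3\partial_{ab}^3\Phi(H^{(i)})\big|+n^{-1}.$$
The intermediate matrices $H^{(i)}$ satisfy Condition 3.1. For $i\notin\{a,b\}$, the function inside the expectation is odd under a sign change of row and column $i$. The same argument bounds its expectation by $\prec n^{-1/2}$. Hence $\mathbb E\,\partial_{ab}^3\Phi\prec n^{-1}$.

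Let $H^G$ be an independent Gaussian matrix as in Condition 3.2, and set $H_s=H\sin s+H^G\cos s$. Apply the cumulant expansion to $\frac d{ds}\mathbb E\Phi(H_s)$. The off-diagonal second cumulants cancel. The third cumulants contribute $\prec n^2n^{-3/2}n^{-1}$. The fourth cumulants and the diagonal second cumulants contribute $\prec n^{-1/12}$, by (6). The remainders contribute $\prec n^{-1/2}$. Thus $\mathbb E\Phi(H)-\mathbb E\Phi(H^G)\to0$.

**Step 5: conclusion.** By the Schur product theorem, $P\mapsto\Pi(P\circ P)\Pi$ is monotone on positive semidefinite matrices. So (14) places $Q$ between $Q_{g_-}(Y)$ and $Q_{g_+}(Y)$.

Steps 2 and 4 transfer bounds on $\|Q_{g_\pm}+B\|$ from $H^G$ to $Y$. The choice $B=0$ shows that $\|Q_{g_\pm}(Y)\|$ is bounded. The choice $B=t\hat u\hat u^\top$ handles the top eigenvalue, and $B=t\hat u\hat u^\top-C\Pi$ with $C$ large handles the bottom one.

For $H^G$, apply (14) again, together with Step 1 in dimensions $(1\pm\delta)d$. The limits in Step 1 are continuous in $y$ and $t$. Letting $\delta\to0$ proves the claim. ∎

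### A.4 Proof of Theorem 4.2

We first show that randomly rotating the top $L$ eigenvectors costs only $o(n)$ in relative entropy. After this rotation, $M_d$ is a small corner of a randomly rotated matrix, and is as spread out as a Gaussian matrix. This reduces the theorem to a second moment calculation for a uniform frame.

**Step 1: rotating the top $L$ eigenvectors.** Let $Y^R$ be obtained from $Y$ by replacing $V_L$ with $V_LR$, where $R$ is uniform on $O(L)$. Let $\bar{\mathbb P}$ be the law of $(u,Y^R)$. We claim that
$$\mathrm{KL}(\mathbb P\,\|\,\bar{\mathbb P})\prec n^{0.95}.\tag{7}$$
The density of $Y$ is proportional to $e^{-\mathcal E(Y)}$, where
$$\mathcal E(Y)=\frac n{4(1-\rho^2)}\mathrm{Tr}(H^2-\rho HUHU),\qquad H=Y-ZKZ^\top.$$
Lebesgue measure is invariant under rotations of the eigenbasis, so $Y^R$ has density proportional to $\mathbb E_Re^{-\mathcal E(Y^R)}$. By Jensen's inequality, the divergence is at most $\mathbb E[\mathcal E(Y^R)-\mathcal E(Y)]$.

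Let $\Lambda_L$ be the diagonal matrix of the top $L$ eigenvalues and let $\bar\lambda$ be their mean. Put $\Delta=V_L(\Lambda_L-\bar\lambda)V_L^\top$ and $H'=UHU-\rho H$. Then $\mathbb E_RY^R-Y=-\Delta$ and $\|Y^R-Y\|_F\le2\|\Delta\|_F$. Since $\mathcal E$ is quadratic,
$$\mathrm{KL}(\mathbb P\,\|\,\bar{\mathbb P})\le Cn\big(\mathbb E\|\Delta\|_F^2+|\mathbb E\,\mathrm{Tr}\Delta H|+|\mathbb E\,\mathrm{Tr}\Delta H'|\big).$$
With $\eta=n^{-0.3}$, rigidity gives $\|\Delta\|\prec\eta$ and $\|\Delta\|_F^2\prec L\eta^2\asymp n^{-0.05}$. Also, $\mathrm{Tr}\Delta H=\|\Delta\|_F^2+O(\|\Delta\|)$.

For the last term, let $\bar\gamma$ be the mean of the classical locations $\gamma_1,\dots,\gamma_L$. Let $\varphi(x)=x-\bar\gamma$ on $[\gamma_L,2+\eta]$, cut off smoothly over a distance $\eta'=n^{-0.6}$. The transition regions contain $\prec n^{1/4}$ eigenvalues, and $L|\bar\lambda-\bar\gamma|\prec\eta$. Hence $\|\Delta-\varphi(Y)\|_1\prec n^{-0.05}$.

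For $G^Y=(Y-z)^{-1}$, integration by parts gives
$$\mathbb E\,\mathrm{Tr}\,G^YH'=-\frac{1-\rho^2}n\,\mathbb E\big[(\mathrm{Tr}\,G^YU)^2+\mathrm{Tr}\,G^YUG^YU\big].$$
At height $\eta'$, the averaged local law and the Ward identity bound this by $\prec(n\eta'^2)^{-1}+\sqrt\eta/\eta'\prec n^{0.45}$. The Helffer–Sjöstrand measure of $\varphi$, taken at this height, has total variation $O(\eta^2)$. So $\mathbb E\,\mathrm{Tr}\,\varphi(Y)H'\prec n^{-0.15}$, which proves (7).

For any event $\mathcal B$, we have $\mathbb P(\mathcal B)\le(\mathrm{KL}+\log2)/\log(1/\bar{\mathbb P}(\mathcal B))$. Consequently, events that are exponentially unlikely in $n$ under $\bar{\mathbb P}$ have vanishing probability under $\mathbb P$.

**Step 2: spread of the rotated corner.** Put $B=M_L$, $W=V_L^\top Z$ and $\tau^2=\|B\|_F^2/L$. For a frame $V\in\mathbb R^{n\times d}$, define $T_u(V)=(V^\top UV,V^\top Z)$. For small $\epsilon>0$, let
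$$\mathcal S=\big\{(M,a):\ \big|n\|M\|_F^2/d^2-c\big|\le\epsilon,\ \|M\|\le\epsilon,\ \|a\|\le\epsilon\big\}.$$
Let $\mathcal G$ be the event that $T_u(V_d)\in\mathcal S$ and
$$\tau^2=(c+o(1))\frac Ln,\qquad\mathrm{Tr}B^4\le L\tau^4\log n,\qquad|\mathrm{Tr}B|\le n^{0.1},\qquad\det W^\top W\ge\frac1n.\tag{8}$$
By Proposition 3.3, $\mathbb P(\mathcal G)\to1$. The conditions (8) are unchanged by the rotation.

Fix $B,W$ satisfying (8), and let $r_1,\dots,r_d$ be the first columns of $R$. After the rotation, $T=T_u(V_d)$ has coordinates $r_i^\top Br_j$ for $i\le j$, and $W^\top r_j$. We claim that, for some $\delta>0$ and every measurable $0\le h\le1$,
$$\mathbb E_Rh(T)\le\Big(\frac n{2\pi ec}\Big)^{D/2}e^{O(\epsilon n)}\int h(T)\,dT+e^{-\delta n}.\tag{9}$$

Reveal $r_1,\dots,r_d$ in order. At stage $j$, first reveal the $j+1$ linear coordinates $W^\top r_j$ and $r_i^\top Br_j$ for $i<j$, and then reveal $r_j^\top Br_j$. Let $J$ be the product of the conditional densities of these groups, evaluated at their realized values. The conditioning may include further information revealed along the way. Integrating backward gives $\mathbb E_R[h(T)/J]\le\int h$. So it suffices to bound $J$ outside an exponentially unlikely event.

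*Negative moments.* Let $\ell=\lceil\sqrt{dL}\rceil$. Let $C_t$ be a compression of $B-tI$ between two subspaces of codimension at most $3d$, with decreasing singular values $s_i$. By (8), $\|B-tI\|_F^2=(1+o(1))L(\tau^2+t^2)$. The $2\ell$ largest squared singular values of $B-tI$ sum to at most $2\sqrt{2\ell\,\mathrm{Tr}B^4}+4\ell t^2$. Interlacing then gives, uniformly in real $t$,
$$\sum_{i\ge\ell}s_i^2\ge(1-o(1))L(\tau^2+t^2).\tag{10}$$

For a standard Gaussian $x$, group the terms of $|C_tx|^2$ into blocks of length $\ell$. This gives $|C_tx|^2\ge\sum_js_{j\ell}^2\chi_j$, where each $\chi_j$ is $\chi^2_\ell$. For integers $k\le2d+1$, we have $\mathbb E\chi_j^{-k}\le(\ell-2k)^{-k}$. Convexity, and the independence of $|x|$ and $r=x/|x|$, now give
$$\mathbb E|C_tr|^{-2k}\le e^{o(d)}(\tau^2+t^2)^{-k}.$$
The same argument gives $\mathbb E|\Gamma r|^{-2k}\le e^{o(d)}$ for a projection $\Gamma$ of corank at most $3d$.

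Let $\Gamma_i$ project onto the orthogonal complement of the columns of $W$ and the vectors $r_l,Br_l$ for $l<i$. Let $a_i$ be the Gram determinant of $\Gamma_ir_i$ and $\Gamma_iBr_i$. With $b_k=\int(1+t^2)^{-k-1/2}dt$, we have the identity
$$a_i^{-k}=b_k^{-1}\,|\Gamma_ir_i|^{1-2k}\int_{\mathbb R}|\Gamma_i(B-tI)r_i|^{-2k-1}\,dt.$$
By Cauchy–Schwarz, $\mathbb E[a_i^{-k}\mid r_1,\dots,r_{i-1}]\le e^{o(d)}\tau^{-2k}$ for $1\le k\le d$. Hence $\mathbb E\prod_i(a_i/\tau^2)^{-(d-i)}\le e^{o(n)}$. Outside an exponentially unlikely event, therefore, $\prod_ia_i^{d-i}\ge\tau^{2D}e^{-\epsilon n}$.

*Linear coordinates.* Given the past, $r_j$ is uniform on the unit sphere of a space of dimension $L-j+1$. On that space, the $j+1$ linear functionals have Gram determinant $\det(W^\top W)\prod_{i<j}a_i$. Let $\xi_j$ be the squared length of the projection of $r_j$ onto their span. The formula for the marginals of a uniform unit vector bounds their conditional density by
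$$\Big(\frac L{2\pi}\Big)^{(j+1)/2}e^{-(L-3d)\xi_j/2}\Big(\det(W^\top W)\prod_{i<j}a_i\Big)^{-1/2}.$$
The $\xi_j$ are independent beta variables. By Jensen's inequality, the Laplace transform of $(L-j+1)\xi_j$ is at most that of $\chi^2_{j+1}$. So $L\sum_j\xi_j\ge D-\epsilon n$ outside an exponentially unlikely event. The product of these densities is then at most $(L/(2\pi e\tau^2))^{D/2}e^{O(\epsilon n)}$.

*Diagonal coordinates.* By (10), the extreme eigenvalues of the compression of $B$ to the range of $\Gamma_j$ differ by at least $\tau$. Consider the plane spanned by their eigenvectors. Condition on all of $r_j$ except its angle $\vartheta$ in this plane, and let $\varrho$ be its radius there. The linear coordinates do not depend on $\vartheta$.

Now $r_j^\top Br_j=\varphi(\vartheta)$ is a trigonometric polynomial of degree two, with leading amplitude at least $\varrho^2\tau/2$. It is at most four-to-one, and $|\varphi'(\vartheta)|\ge\frac12\varrho^2\tau\prod_{l=1}^4|e^{i\vartheta}-\zeta_l|$ for some $\zeta_l\in\mathbb C$. Its density $p$ thus satisfies
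$$\int p^{6/5}\le C\int|\varphi'|^{-1/5}\le C(\varrho^2\tau)^{-1/5}.$$
The right side has expectation at most $n$. So the product of the $d$ diagonal densities exceeds $e^{\epsilon n}$ with probability at most $n^de^{-\epsilon n/5}$. This proves (9).

**Step 3: reduction to a uniform frame.** Under $\mathbb P_0$, let $V$ be a uniform frame, independent of $u$ and of the eigenvalues. In both $\mathbb P_0$ and $\bar{\mathbb P}$, the eigenvalues are independent of $u$.

Given $u$, both laws are invariant under the orthogonal matrices that commute with $U$ and fix $\mathbf 1$. The orbits of frames under this group are the level sets of $T_u$. Hence, given $u$, the eigenvalues, $B$, $W$ and $R$, the rotated frame has the law $\mathbb P_0(\,\cdot\mid u,T_u)$.

Let $a_\pm=\sqrt{2/n}\,V_\pm^\top\mathbf 1$, where $V_\pm$ are the two row blocks of $V$. The Wishart density shows that, under $\mathbb P_0$, the density of $T_u$ is proportional to
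$$\prod_\pm\det(I\pm M-2a_\pm a_\pm^\top)^{\alpha},\qquad\alpha=\frac{n-2d-4}4.$$
This expression is at most $e^{-\alpha\|M\|_F^2}$, and $|a_\pm|\le1$. So its integral is at most $(2\pi/n)^{D/2}e^{o(n)}$. On $\mathcal S$, the expression is at least $e^{-cD/2-O(\epsilon n)}$.

Fix $s>0$, and let $\mathcal R=\{\langle\psi,\hat u\rangle^2\ge s\}$ and $\mathcal I(c)=c-1-\log c$. Combining the density bound with (9) gives
$$\bar{\mathbb P}(\mathcal R\cap\mathcal G)\le e^{D\mathcal I(c)/2+O(\epsilon n)}\,\mathbb P_0(\mathcal R,\ T_u\in\mathcal S)+e^{-\delta n}.\tag{11}$$
Under $\mathbb P_0$, the estimator is independent of $u$, so $\mathbb P_0(\mathcal R)\le n^Ce^{-ns/2}$. If $s>\mathcal I(c)/y$, then (11) is exponentially small for small $\epsilon$. Together with Step 1, this proves part (b).

**Step 4: second moment.** Part (b) covers $\rho=0$, so assume $\theta>0$. Fix $V$ and the eigenvalues, and draw $u,u'$ independently from the labelings that satisfy $\mathcal R$ and $T_u\in\mathcal S$. Their overlap $q=\langle u,u'\rangle/n$ satisfies $\mathbb Eq^2=\|\mathbb E\hat u\hat u^\top\|_F^2\ge s^2$. Hence $q^2\ge s^2/2$ with probability at least $s^2/2$. For independent uniform balanced $u,u'$, Jensen's inequality then gives
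$$\mathbb P_0(\mathcal R,\ T_u\in\mathcal S)^2\le\frac2{s^2}\,\mathbb P_0\big(T_u,T_{u'}\in\mathcal S,\ q^2\ge s^2/2\big).\tag{12}$$

Fix $u,u'$, and let $M,M'$ be the first components of $T_u,T_{u'}$. For symmetric $\Theta,\Theta'$ of operator norm at most $2\epsilon$, we claim that
$$\log\mathbb E_0\,e^{\frac n2\mathrm{Tr}(\Theta M+\Theta'M')}\le\frac n4\Big[(1+O(\epsilon))\big(\|\Theta\|_F^2+\|\Theta'\|_F^2\big)+2q\,\mathrm{Tr}\,\Theta\Theta'\Big].$$
To see this, write a matrix with i.i.d. $\mathsf N(0,1/n)$ entries as $X=V\Sigma^{1/2}$, with $\Sigma$ independent of $V$. Then $\mathbb E[X^\top UX\mid V]=\mathcal L(M)$, where $\mathcal L(M)=\mathbb E\,\Sigma^{1/2}M\Sigma^{1/2}$. The map $\mathcal L$ is self-adjoint, and is within $o(1)$ of the identity for both the operator and the Frobenius norm. By Jensen's inequality, the expectation is at most
$$\prod_i\det\big(I-\mathcal L^{-1}(u_i\Theta+u_i'\Theta')\big)^{-1/2}.$$
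Expand the logarithm. The linear terms cancel because $u$ and $u'$ are balanced, and the claim follows.

Next, integrate over independent $\Theta,\Theta'$ with density proportional to $e^{-n\|\Theta\|_F^2/(4t)}$, restricted to operator norm at most $2\epsilon$. Here $0<t<1/(1+|q|)$. Without the restriction, the integral of the exponential is $e^{tn(\|M\|_F^2+\|M'\|_F^2)/4}$. The tilted Gaussians have means $tM$ and $tM'$, so on $\mathcal S$ the restriction loses at most a factor two. Markov's inequality now gives
$$\mathbb P_0(T_u,T_{u'}\in\mathcal S\mid u,u')\le e^{-D\mathcal I_q+O(\epsilon n)},\qquad\mathcal I_q=\sup_t\Big\{tc+\tfrac12\sum_\pm\log\big(1-t(1\pm q)\big)\Big\}.$$
The optimal $t$ is positive because $c>1$. It satisfies $1-t(1+|q|)\ge1/(2c)$, so the error is uniform in $q$.

Let $0\le q<1$ and $\chi(r)=-\frac12\log(1-r^2)$. By convex duality, $\mathcal I_q=\min_{|r|<1}\frac12\sum_\pm\mathcal I\big(c\frac{1\pm r}{1\pm q}\big)$. Therefore
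$$\mathcal I(c)-\mathcal I_q=\max_{|r|<1}\Big\{\theta\chi'(q)(r-q)-\big[\chi(r)-\chi(q)-\chi'(q)(r-q)\big]\Big\}.$$
The expression in braces is nonpositive for $r\le q$. For $r>q$, we have $\chi''(r)\ge\chi''(q)$. Hence
$$\mathcal I(c)-\mathcal I_q\le\frac{\theta^2\chi'(q)^2}{2\chi''(q)}=\frac{\theta^2q^2}{2(1+q^2)}\le\frac{\theta^2q^2}2.$$
By symmetry and continuity, this holds for all $|q|\le1$.

Each value of $q$ has probability at most $n^Ce^{-nq^2/2}$. By (12), the square of the first term in (11) is thus at most
$$\exp\Big(-\frac{ns^2}4\Big(1-\frac{\theta^2}y\Big)+O(\epsilon n)\Big).$$
This is exponentially small when $\theta^2<y$ and $\epsilon$ is small. Step 1 gives $\mathbb P(\mathcal R)\to0$, which proves part (a). ∎

### A.5 Proof of Proposition 4.3

With high probability, $\|M_d\|_F^2\le2cd^2/n$ and $\|M_d\|\le1/2$. Fix a balanced $u'$ with $|\langle u,u'\rangle|\le n/2$. In (4), condition on $M_d$ and $O_-$.

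Let $N$ be the Gram matrix of those rows of $O_+$ on which $u_i'=1$. It has the matrix beta density, proportional to $\det(N)^{\alpha_1}\det(I-N)^{\alpha_2}$ with $\alpha_1,\alpha_2\asymp n$. In a fixed operator-norm neighborhood of its mode, the log-density has Hessian $O(n)$. Comparison with a Gaussian integral then bounds the density by $(Cn)^{D'/2}$, where $D'=d(d+1)/2$.

The matrix $V_d^\top\mathrm{diag}(u')V_d$ equals $(I+M_d)^{1/2}N(I+M_d)^{1/2}$ plus a fixed matrix. So its density obeys a bound of the same form. A Frobenius ball of squared radius $2cd^2/n$ has volume at most $(Cc/n)^{D'/2}$. Hence $u'$ does at least as well as $u$ with probability at most $(Cc)^{D'/2}\le e^{-(1-o(1))n}$. A union bound over at most $2^n$ vectors completes the proof. ∎

## B Generalized Wigner and Quadratic Kernel Matrices

Under Condition 3.1, the variances in each row of $H$ have the same sum $1+O(1/n)$. So $H$ is a generalized Wigner matrix, up to a negligible rescaling. Let $G(z)=(H-z)^{-1}$. Let $m$ be the Stieltjes transform of the semicircle law $\mu_{\rm sc}$, and let $\gamma_1>\gamma_2>\cdots$ be the classical eigenvalue locations.

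**Theorem B.1** ([BEK+14], [AEK17, Theorem 1.7], [EYY12])**.** *For deterministic unit vectors $v,w$, uniformly in $|z|\le10$ with $\mathrm{Im}\,z\ge n^{-1+\epsilon}$,*
$$v^\top(G-mI)w\prec\sqrt{\frac{\mathrm{Im}\,m}{n\,\mathrm{Im}\,z}}+\frac1{n\,\mathrm{Im}\,z},\qquad|\langle G\rangle-m|+|\langle GU\rangle|\prec\frac1{n\,\mathrm{Im}\,z}.$$
*For real $z\in[2+n^{-1/2},10]$, the first quantity is $\prec n^{-1/2}(z-2)^{-1/4}$. Moreover, $\lambda_a(H)-\gamma_a\prec n^{-2/3}a^{-1/3}$ for $a\le n/2$.*

We use the following consequences.

**Cutoffs.** For $\eta\in\{n^{-1/3},n^{-0.3}\}$, a *cutoff* is a function $g(x)=g_0((x-2)/\eta)$, where $g_0\in C_c^\infty$ is fixed and $0\le g_0\le1$. The Helffer–Sjöstrand formula gives $g(H)=\int G(z)\,d\nu(z)$. The complex measure $\nu$ is supported in $|z-2|\le C\eta$, has total variation $O(\eta)$, and satisfies $\int d\nu=0$.

Its density can be chosen to vanish to any order in $|\mathrm{Im}\,z|/\eta$. The region $|\mathrm{Im}\,z|\le n^{-\epsilon}\eta$ is therefore negligible, and in bounds involving $\prec$ we may take $|\mathrm{Im}\,z|\asymp\eta$. We say that such points are *at scale $\eta$*. There, $m=-1+O(\sqrt\eta)$, and the first error in Theorem B.1 is of order $n^{-1/2}\eta^{-1/4}$.

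**The mean.** The Woodbury formula reads
$$(Y-z)^{-1}-G=-GZ\,\big[K(I+Z^\top GZK)^{-1}\big]\,Z^\top G.\tag{13}$$
At scale $\eta$, the bracket is bounded, because $Z^\top GZ=-I+o(1)$ and $\kappa_c,\kappa_s$ stay away from $1$.

For fixed $t>0$, put $\Sigma=-Z^\top G(2+t\eta)Z=I+o(1)$. The number of eigenvalues of $Y$ above $2+t\eta$ equals the number of eigenvalues of $\Sigma^{1/2}K\Sigma^{1/2}$ above $1$. This is the number of $\kappa_c,\kappa_s$ that exceed $1$.

Now let $k/(n\eta^{3/2})$ have a positive limit, and fix $\delta>0$. By the outlier count, interlacing and rigidity, there are cutoffs $g_\pm$ such that, with high probability,
$$P_{\lfloor(1-\delta)k\rfloor}\le g_-(Y)\le P_k\le g_+(Y)\le P_{\lceil(1+\delta)k\rceil}.\tag{14}$$
The same cutoffs work for every $Y$ satisfying Condition 3.1.

**Traces.** The averaged bounds in Theorem B.1 also hold for $Y$, since $Y-H$ has rank at most two. Let $(\lambda_a,v_a)$ be the eigenpairs of $Y$. Apply the usual passage from a local law to counting functions [EYY12] to the two positive measures $\sum_a(1\pm v_a^\top Uv_a)\delta_{\lambda_a}$. Subtracting the results gives, under Condition 3.2,
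$$\mathrm{Tr}M_k\prec1.\tag{15}$$

**Theorem B.2** ([BVZ21], [KNH24, Theorem 1.2])**.** *Let $x_1,\dots,x_n$ be i.i.d. $\mathsf N(0,I_d)$ with $2n/d^2\to y$. Let $X_2$ have rows $(x_{ia}x_{ib})_{a<b}$. Then the spectral distribution of $2d^{-2}X_2X_2^\top$ converges to $\mu_y$, and its largest eigenvalue converges to $e_+$. If $y<1$, its smallest eigenvalue converges to $e_-$. All limits hold in probability.*
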